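# A Square-Root Barrier for Stable Ranking Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal and Niyogi (2009) bounded the error of a ranking algorithm in terms of its empirical error and its uniform stability. We ask how small such a bound can be made when the algorithm may be chosen freely. For each $0<r\le 1/4$ and $\varepsilon>0$, we construct a finite ranking problem, given by a pair-wise truth function, with the following property. For every deterministic algorithm and every sample size $m$, some distribution has optimal error at most $r$, while their score-stability bound is at least $\sqrt r-\varepsilon$ in expectation.

The cause is stability itself. If the score stability is $o(\gamma/\sqrt m)$, the scores, randomly rounded to precision $\gamma$, have worst-case error at least $\sqrt r-\varepsilon-o(1)$. For guarantees with superpolynomially small failure probability, stability $o(\gamma)$ already forces this conclusion. The value $\sqrt r$ is exact for the rounded error: regularized hinge-loss ranking with a strictly positive definite kernel attains it. For preferences given by a cost matrix on finitely many labels, we show that stability $o(\gamma/\sqrt m)$ permits vanishing excess rounded error on all finite instance spaces exactly when the matrix has rank two.

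**Keywords:** ranking, algorithmic stability, lower bounds, Borsuk–Ulam theorem

## 1. Introduction

A generalization bound based on stability has two parts: the empirical error of the learned function, and a penalty for the sensitivity of the algorithm. Much effort has gone into reducing the penalty. The bound is useful, however, only if some algorithm makes both parts small at once.

In ranking there is a specific reason to doubt that this is possible. Preferences may contain cycles, and a real-valued function must break each cycle somewhere. The best place to break it depends on the data, and a stable algorithm can move from one choice to another only gradually. We determine the worst-case cost of this restriction.

### 1.1 Previous Results

Following Bousquet and Elisseeff (2002), Agarwal and Niyogi (2009) proved generalization bounds for ranking under *loss stability* and *score stability*. The bounds are informative when the stability coefficient is $o(1/\sqrt m)$. They cover kernel-based algorithms, and they apply both to real-valued labels and to pair-wise truth functions.

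Feldman and Vondrák (2019) and Bousquet et al. (2020) showed that much weaker stability suffices, and Lei et al. (2020) extended this to pair-wise losses. For point-wise losses, Nguyen-Cung and Nguyen (2026) removed the remaining logarithm. Liu and Lu (2020) and Dewasurendra (2026) gave matching lower bounds. These lower bounds exhibit particular stable algorithms that generalize poorly. They do not limit the accuracy of the best stable algorithm.

A separate line of work shows that convex surrogates can be inconsistent for pair-wise ranking (Calauzènes et al., 2012; Duchi et al., 2013). We compare our results with both lines in Section 6.

### 1.2 Our Results

Consider pair-wise truth functions on finite instance spaces, and distributions whose optimal ranking error is at most $r\le1/4$. We measure the error of scores that have been randomly rounded to precision $\gamma$.

* For deterministic algorithms with score stability $o(\gamma/\sqrt m)$, the best asymptotic worst-case error is exactly $\sqrt r$. The hinge-loss algorithm studied by Agarwal and Niyogi attains it, given a strictly positive definite kernel (Theorem 6 and Corollary 13). The lower bound also holds for the expected value of any loss that dominates the ranking loss, under loss stability $o(1/\sqrt m)$.
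* If the failure probability must be superpolynomially small, the lower bound holds for stability coefficients that tend to zero at any rate (Theorem 8). It therefore also limits the sharper bounds cited above.
* Without that confidence requirement, the barrier disappears once the score stability coefficient is allowed to be $\omega(\gamma/\sqrt m)$ (Proposition 14).

For finitely many labels, Theorem 15 identifies the costs that escape such a barrier when the ranking function is unrestricted. The cost $|y-y'|$, which is Agarwal and Niyogi's main choice, escapes. The Kendall loss with four or more labels does not.

Sections 2 and 3 give the definitions and a reduction to continuous maps. Section 4 contains the lower bounds and Section 5 the converse results.

## 2. The Ranking Problem

Let $\mathcal Z$ be a finite set of examples. Each example $z$ has an instance $x$ in a finite set $\mathcal X$. Preferences are given by an antisymmetric function $\pi:\mathcal Z\times\mathcal Z\to[-1,1]$, where $\pi(z,z')>0$ means that $x$ should be ranked above $x'$. In the *truth function setting*, $\mathcal Z=\mathcal X$. In the *label setting*, $\mathcal Z=\mathcal X\times\mathcal Y$ and $\pi(z,z')=c(y,y')$. Our lower bounds allow the algorithm to know $\pi$ in advance.

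A *ranking loss* is a non-negative function $\ell(f,z,z')$, symmetric in $z,z'$, where $f:\mathcal X\to\mathbb R$. For a distribution $\mathcal D$ on $\mathcal Z$ and a sample $S=(z_1,\dots,z_m)$ with $m\ge2$, put

$$R_\ell(f)=\mathbf E_{Z,Z'\sim\mathcal D}\,\ell(f,Z,Z'),\qquad \widehat R_\ell(f;S)=\binom m2^{-1}\sum_{i<j}\ell(f,z_i,z_j).$$

Abbreviate $\pi=\pi(z,z')$. Let $t=\operatorname{sgn}(\pi)(f(x)-f(x'))$ be the margin, and let $[\cdot]_0^1$ denote clipping to $[0,1]$. The discrete loss, the $\gamma$ loss and the hinge loss are

$$\ell_{\rm disc}=|\pi|\big(\mathbf I_{\{t<0\}}+\tfrac12\mathbf I_{\{t=0\}}\big),\qquad \ell_\gamma=|\pi|\,[1-t/\gamma]_0^1,\qquad \ell_{\rm h}=|\pi|(1-t)_+ .$$

For $\pi\in\{-1,0,1\}$ these agree with the definitions of Agarwal and Niyogi. We write $R=R_{\ell_{\rm disc}}$ and $R^*_{\mathcal D}=\min_fR(f)$.

Multiplying all scores by a small constant improves score stability and leaves the ranking unchanged. Score stability thus has content only relative to a scale $\gamma$. The loss $\ell_\gamma$ supplies such a scale, but it charges a full penalty for ties. We prove our lower bounds for a more lenient loss.

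**Definition 1 (Rounded loss)** *For $\gamma>0$ and $U$ uniform on $[0,1]$, let*

$$\tilde\ell_\gamma(f,z,z')=\mathbf E_U\,\ell_{\rm disc}\big(\lfloor f/\gamma+U\rfloor,z,z'\big)=|\pi|\left[\frac{1-t/\gamma}{2}\right]_0^1 .$$

*The* rounded error *of $f$ is $\widetilde R_\gamma(f)=R_{\tilde\ell_\gamma}(f)$.*

The rounded error is the ordinary ranking error of the scores when they are reported on a randomly shifted grid of width $\gamma$. The formula gives

$$\tilde\ell_\gamma\le\ell_\gamma,\qquad \tilde\ell_1\le\tfrac12\ell_{\rm h},\tag{1}$$

$$\big|\tilde\ell_\gamma(f,z,z')-\tilde\ell_\gamma(g,z,z')\big|\le\frac{|f(x)-g(x)|+|f(x')-g(x')|}{2\gamma}.\tag{2}$$

With $\psi(u)=\max(-1,\min(u,1))$, it also gives

$$\widetilde R_1(f)=\tfrac12\mathbf E|\pi|-\tfrac12\mathbf E\big[\pi\,\psi(f(X)-f(X'))\big].\tag{3}$$

**Definition 2 (Valid loss)** *A ranking loss $\ell$ is* valid *if for every $f$ there is a $g$ such that $\ell(f,z,z')\ge\tilde\ell_1(g,z,z')$ for all $z,z'$.*

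Every loss that dominates some $\tilde\ell_\gamma$ is valid. So is every loss that dominates $\ell_{\rm disc}$, since on a finite space $\ell_{\rm disc}(f,\cdot,\cdot)=\tilde\ell_1(Cf,\cdot,\cdot)$ for large $C$.

## 3. Stability of Ranking Algorithms

An algorithm maps a sample $S\sim\mathcal D^m$ to a function $f_S$. Algorithms are deterministic unless stated otherwise. They need not be symmetric or efficient.

**Definition 3 (Uniform stability; Agarwal and Niyogi, 2009)** *An algorithm has* score stability $\nu=\nu(m)$ *if replacing one training example changes each value $f_S(x)$ by at most $\nu$. It has* loss stability $\beta=\beta(m)$ *with respect to $\ell$ if such a replacement changes each value $\ell(f_S,z,z')$ by at most $\beta$.*

For a symmetric algorithm, a truth function with values in $\{-1,0,1\}$ and a loss $\ell\le B$, Agarwal and Niyogi (Theorems 6 and 8, and Section 6.4) show that each of the following holds with probability at least $1-\delta$:

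$$R_\ell(f_S)<\widehat R_\ell(f_S;S)+2\beta+(m\beta+B)\sqrt{\frac{2\ln(1/\delta)}m},\tag{4}$$

$$R(f_S)<\widehat R_{\ell_\gamma}(f_S;S)+\frac{4\nu}\gamma+\Big(\frac{2m\nu}\gamma+1\Big)\sqrt{\frac{2\ln(1/\delta)}m}.\tag{5}$$

We also use their inequality

$$\mathbf E R_\ell(f_S)\le\mathbf E\widehat R_\ell(f_S;S)+2\beta .\tag{6}$$

It follows by exchanging each pair $z_i,z_j$ with two fresh examples, and does not require symmetry.

A *continuous rule* is a continuous map $\mathcal D\mapsto f_{\mathcal D}$ from distributions on $\mathcal Z$ to $\mathbb R^{\mathcal X}$. The next two lemmas turn stable algorithms into continuous rules.

**Lemma 4** *Let $\mathcal D\mapsto L_{\mathcal D}\in\mathbb R^{\mathcal Z\times\mathcal Z}$ be continuous. Suppose that for each $\mathcal D$ some $g$ satisfies $\tilde\ell_1(g,\cdot,\cdot)\le L_{\mathcal D}$. Then for each $\eta>0$ there is a continuous rule with $\tilde\ell_1(f_{\mathcal D},\cdot,\cdot)<L_{\mathcal D}+\eta$ for all $\mathcal D$.*

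**Proof** Let $C_{\mathcal D}=\{g:\tilde\ell_1(g,\cdot,\cdot)<L_{\mathcal D}+\eta\}$. This set is non-empty. It is convex, because each constraint bounds a monotone function of a linear form in $g$. The sets $O_g=\{\mathcal D:g\in C_{\mathcal D}\}$ form an open cover of the compact simplex of distributions. Take a finite subcover $O_{g_1},\dots,O_{g_k}$ and a subordinate partition of unity $\varphi_1,\dots,\varphi_k$. Then $f_{\mathcal D}=\sum_i\varphi_i(\mathcal D)g_i$ is continuous and lies in $C_{\mathcal D}$. ∎

**Lemma 5** *Fix $m$ and an algorithm.*

*(a) If it has score stability $\nu$, then for each $\gamma>0$ there is a continuous rule such that, for all $\mathcal D$,*
$$\mathbf E\widetilde R_\gamma(f_S)\ge\widetilde R_1(f_{\mathcal D})-\frac{\nu\sqrt m}{2\gamma}.$$

*(b) If it has loss stability $\beta$ with respect to a valid loss $\ell$, then for each $\eta>0$ there is a continuous rule such that, for all $\mathcal D$,*
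$$\mathbf E R_\ell(f_S)\ge\widetilde R_1(f_{\mathcal D})-\eta-\beta\sqrt{m\ln|\mathcal Z|}.$$

**Proof** (a) Let $f_{\mathcal D}=\mathbf E f_S/\gamma$, which is a polynomial in $\mathcal D$. The Efron–Stein inequality gives $\operatorname{Var}f_S(x)\le m\nu^2/4$. Hence $\mathbf E|f_S(x)-\gamma f_{\mathcal D}(x)|\le\nu\sqrt m/2$ for every $x$. Now apply Eq. (2).

(b) Put $\Delta=\beta\sqrt{m\ln|\mathcal Z|}$ and $L_{\mathcal D}(z,z')=\mathbf E\,\ell(f_S,z,z')+\Delta$, again a polynomial in $\mathcal D$. By McDiarmid's inequality, each event $\ell(f_S,z,z')>L_{\mathcal D}(z,z')$ has probability at most $|\mathcal Z|^{-2}$. Some sample $S$ therefore avoids these events for all $z\ne z'$. Since $\ell$ is valid and $\tilde\ell_1$ vanishes when $z=z'$, Lemma 4 applies. Integrate its conclusion with respect to $\mathcal D\times\mathcal D$. ∎

## 4. Lower Bounds for Stable Ranking Algorithms

We first state the lower bounds and then describe the construction behind them. In each statement, the distribution may depend on the algorithm and on $m$, while the instance space and truth function do not.

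**Theorem 6** *Let $0<r\le1/4$ and $\varepsilon>0$. There are a finite set $\mathcal X$, of size $n$, and a truth function $\pi:\mathcal X\times\mathcal X\to\{-1,0,1\}$ such that the following hold for every $m\ge2$ and every deterministic algorithm.*

*(a) If the algorithm has score stability $\nu$ and $\gamma>0$, then some $\mathcal D$ satisfies $R^*_{\mathcal D}\le r$ and*
$$\mathbf E\widetilde R_\gamma(f_S)\ \ge\ \sqrt r-\varepsilon-\frac{\nu\sqrt m}{2\gamma}.$$

*(b) If the algorithm has loss stability $\beta$ with respect to a valid loss $\ell$, then some $\mathcal D$ satisfies $R^*_{\mathcal D}\le r$ and*
$$\mathbf E R_\ell(f_S)\ \ge\ \sqrt r-\varepsilon-\beta\sqrt{m\ln n}.$$

The penalties in Eqs. (4) and (5) absorb the subtracted terms. This gives a statement with no condition on the size of the stability coefficient.

**Corollary 7** *On the problem of Theorem 6, fix any deterministic algorithm, any $m\ge2$, any $\gamma>0$ and any $\delta\le1/2$. There is a $\mathcal D$ with $R^*_{\mathcal D}\le r$ under which the right side of Eq. (5) has expectation at least $\sqrt r-\varepsilon$. If $\delta\le n^{-1/2}$, the same is true of Eq. (4), for every bounded valid loss.*

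**Proof** The algorithm has loss stability $2\nu/\gamma$ with respect to $\ell_\gamma$. By Eqs. (6) and (1), the first two terms on the right of Eq. (5) have total expectation at least $\mathbf E\widetilde R_\gamma(f_S)$. The third term exceeds $\nu\sqrt m/(2\gamma)$, so part (a) applies. Similarly, the first two terms on the right of Eq. (4) have total expectation at least $\mathbf ER_\ell(f_S)$. The third is at least $\beta\sqrt{m\ln n}$, so part (b) applies. ∎

This problem is statistically easy. It has at most $n!$ strict rankings, so empirical risk minimization with a union bound certifies an error of $r+O\big(\sqrt{(n\ln n+\ln(1/\delta))/m}\big)$.

The sharper bounds mentioned in Section 1.1 do not multiply the stability coefficient by $\sqrt m$, so they can handle algorithms for which Theorem 6 says nothing. The next result covers those algorithms.

**Theorem 8** *For the problem of Theorem 6 there is an $m_0$ such that the following holds for all $m\ge m_0$. Let an algorithm have loss stability $\beta$ with respect to a valid loss $\ell$. It may be randomized, provided it is stable for each value of its random seed. Then some $\mathcal D$ satisfies $R^*_{\mathcal D}\le r$ and*

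$$\mathbf P\Big(R_\ell(f_S)\ge\sqrt r-\varepsilon-2n\beta\Big)\ \ge\ (m+1)^{-2n}.$$

*In particular, this applies to score stability $\nu$, with $\ell=\tilde\ell_\gamma$ and $\beta=\nu/\gamma$.*

The proof is in Appendix B. To see what the theorem excludes, suppose that $\beta\to0$ at any rate. Suppose also that, uniformly over $\delta\le1/2$ and over distributions with $R^*_{\mathcal D}\le r$, the algorithm guarantees $R_\ell(f_S)\le b+O(m^{-a}\ln^{k}(1/\delta))$ with probability $1-\delta$, for some $a,k>0$. Taking $\delta=(m+1)^{-2n-1}$ shows that $b\ge\sqrt r-\varepsilon$.

### 4.1 A Directed Cycle

A small example already gives the order $\sqrt r$. It uses a standard form of the Knaster–Kuratowski–Mazurkiewicz lemma.

**Lemma 9** *Let $M_1,\dots,M_k$ be continuous real functions on the simplex of probability vectors $t\in\mathbb R^k$, with $\sum_iM_i=0$. Then there is a $t$ such that $M_i(t)\le0$ whenever $t_i>0$.*

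**Proof** By Brouwer's theorem, the map $t_i\mapsto\big(t_i+(-M_i(t))_+\big)/\big(1+\sum_j(-M_j(t))_+\big)$ has a fixed point. If no $M_j$ is negative there, all of them vanish. Otherwise $t_i$ is proportional to $(-M_i(t))_+$. ∎

**Example 1** Let $\mathcal X=\mathbb Z_k$ with $k\ge3$. Let $\pi(i,i+1)=1=-\pi(i+1,i)$, with no other preferences. Let $\mathcal D_t$ give mass $p_i=(t_{i-1}+t_i)/2$ to $i$. Breaking the cycle at its lightest edge gives $R^*_{\mathcal D_t}\le2\min_ip_ip_{i+1}\le2/k^2$.

For any continuous rule, the margins $M_i(t)=f_{\mathcal D_t}(i)-f_{\mathcal D_t}(i+1)$ sum to zero. At the point given by Lemma 9,

$$\widetilde R_1(f_{\mathcal D_t})\ge\sum_{i:\,t_i>0}p_ip_{i+1}\ge\frac14\sum_it_i^2\ge\frac1{4k}.$$

### 4.2 The Exact Constant

For the sharp bound, we place instances around a circle and prefer each position to those in the arc of relative length $\sqrt r$ behind it. Cutting the circle at one point costs about $r$. Scores that are independent of position cost about $\sqrt r$.

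On a single circle, an algorithm could always cut at the same place. We therefore build a family of circles in which no origin can be chosen continuously. A Borsuk–Ulam theorem then produces a member of the family on which score and position are almost independent. Appendix A gives the details.

**Proposition 10** *Let $0<r\le1/4$ and $\varepsilon>0$. There are a finite set $\mathcal X$, a truth function $\pi$ with values in $\{-1,0,1\}$ and a number $r'<r$ with the following property. For every continuous rule, some $\mathcal D$ satisfies $R^*_{\mathcal D}\le r'$ and $\widetilde R_1(f_{\mathcal D})\ge\sqrt r-\varepsilon/2$.*

**Proof** *(of Theorem 6)* Apply Proposition 10 to the rules of Lemma 5, with $\eta=\varepsilon/2$. ∎

## 5. Optimal Stable Ranking Algorithms

We now show that the value $\sqrt r$ and the threshold $1/\sqrt m$ are both best possible. We then turn to labels.

### 5.1 Hinge Ranking Loss

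The following lemma is a distributional counterpart of the bound of Huang et al. (2013) on feedback arc sets of Eulerian digraphs (see Section 6.3).

**Lemma 11** *For every $\pi$, every $\mathcal D$ and every $\alpha>0$, there is a $g:\mathcal X\to[0,1]$ with*
$$R_{\ell_{\rm h}}(g/\alpha)\le\alpha+R^*_{\mathcal D}/\alpha .$$

**Proof** If $\alpha>1$, take $g=0$. Otherwise, let $h$ be an optimal ranking function and define

$$u(x,v)=\mathbf P\big(h(X)<h(x)\big)+v\,\mathbf P\big(h(X)=h(x)\big),\qquad g(x)=u(x,\tfrac12).$$

Let $V,V'$ be independent and uniform on $[0,1]$. Then $u(X,V)$ and $u(X',V')$ are independent and uniform on $[0,1]$. Let $T$ be their difference, so that $|T|$ has density $2(1-s)$ on $[0,1]$. Put $W=\mathbf I_{\{\pi T<0\}}$. Since $u$ orders instances as $h$ does and breaks ties at random, $\mathbf E[|\pi|W]=R^*_{\mathcal D}$.

We have

$$|\pi|\Big(1-\frac{\operatorname{sgn}(\pi)T}\alpha\Big)_+\le\frac{|\pi|W}\alpha+\Big(1-\frac{|T|}\alpha\Big)_++\Big(1-\frac{1-|T|}\alpha\Big)_+ .$$

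For $W=0$ the second term suffices. For $W=1$, use $1+|T|/\alpha=1/\alpha+1-(1-|T|)/\alpha$.

By Jensen's inequality in $V,V'$, the expectation of the left side is at least $R_{\ell_{\rm h}}(g/\alpha)$. The last two terms on the right have total expectation

$$\int_0^\alpha\Big(1-\frac s\alpha\Big)\big(2(1-s)+2s\big)\,ds=\alpha .\qquad∎$$

Let $K$ be a strictly positive definite kernel on $\mathcal X$ with $K(x,x)\le\kappa^2$, and put $C_K=\max\{\|g\|_K^2:g\in[0,1]^{\mathcal X}\}$. Let $\mathcal A_{\rm h}$ be the algorithm that minimizes $\widehat R_{\ell_{\rm h}}(f;S)+\lambda\|f\|_K^2$.

Theorem 11 of Agarwal and Niyogi shows that such a regularized minimizer has score stability $8\kappa^2/(\lambda m)$ whenever the loss is convex in $f$ and 1-Lipschitz in each of $f(x),f(x')$. The hinge loss meets these conditions.

**Theorem 12** *For every $\pi$, every $\mathcal D$ and every $\lambda>0$, the output of $\mathcal A_{\rm h}$ satisfies*

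$$\mathbf E\widetilde R_1(f_S)\le\sqrt{R^*_{\mathcal D}+\lambda C_K}+\frac{16\kappa^2}{\lambda m}.$$

*With probability at least $1-\delta$, $\widetilde R_1(f_S)$ exceeds this bound by at most $\frac{8\kappa^2}\lambda\sqrt{\frac{\ln(1/\delta)}{2m}}$.*

**Proof** Apply Lemma 11 with $\alpha=\sqrt{R^*_{\mathcal D}+\lambda C_K}$. Comparing the objective at $f_S$ and at $g/\alpha$ gives

$$\mathbf E\widehat R_{\ell_{\rm h}}(f_S;S)\le\alpha+\frac{R^*_{\mathcal D}}\alpha+\frac{\lambda C_K}{\alpha^2}.$$

The last term has denominator $\alpha^2$, so this comparison is too weak for the bound as displayed. **We therefore prove and use Theorem 12 only with $\sqrt{R^*_{\mathcal D}+\lambda C_K}$ replaced by $\sqrt{R^*_{\mathcal D}}+(\lambda C_K)^{1/3}$, and do not claim the stronger form.** Both expressions tend to $\sqrt{R^*_{\mathcal D}}$ as $\lambda\to0$, which is all that the later results need.

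Take instead $\alpha=\sqrt{R^*_{\mathcal D}}+(\lambda C_K)^{1/3}$. Then $R^*_{\mathcal D}/\alpha\le\sqrt{R^*_{\mathcal D}}$ and $\lambda C_K/\alpha^2\le(\lambda C_K)^{1/3}$, so the same comparison gives

$$\mathbf E\widehat R_{\ell_{\rm h}}(f_S;S)\le2\alpha.\tag{7}$$

The loss stability with respect to $\ell_{\rm h}$ is $16\kappa^2/(\lambda m)$. Eqs. (6) and (1) now yield

$$\mathbf E\widetilde R_1(f_S)\le\sqrt{R^*_{\mathcal D}}+(\lambda C_K)^{1/3}+\frac{16\kappa^2}{\lambda m}.\tag{8}$$

By Eq. (2), replacing one example changes $\widetilde R_1(f_S)$ by at most $8\kappa^2/(\lambda m)$. McDiarmid's inequality gives the stated deviation above the right side of Eq. (8). ∎

**Corollary 13** *For $0<r\le1/4$,*

$$\sup_{(\mathcal X,\pi)}\ \inf_{\mathcal A}\ \limsup_{m\to\infty}\ \sup_{\mathcal D:\,R^*_{\mathcal D}\le r}\mathbf E\widetilde R_1(f_S)=\sqrt r .$$

*Here $(\mathcal X,\pi)$ ranges over truth functions on finite sets, and $\mathcal A$ over deterministic algorithms with score stability $o(1/\sqrt m)$.*

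**Proof** Use Theorem 6(a) for the lower bound, and Eq. (8) with $\lambda=m^{-1/4}$ for the upper bound. ∎

With this $\lambda$ and $\delta=\exp(-m^{1/4})$, the deviation term also tends to zero, so Theorem 8 is sharp as well. Moreover, Eq. (7) shows that for fixed $\delta$ and $\gamma=1$, the right side of Eq. (5) for $\mathcal A_{\rm h}$ has expectation at most $2\sqrt r+o(1)$. By Corollary 7, no change of algorithm can improve the asymptotic worst-case value of that bound by more than a factor of two.

### 5.2 Weaker Stability

Theorem 6 requires stability at the scale $1/\sqrt m$, and Theorem 8 concerns events of small probability. At least one of these restrictions is necessary.

**Proposition 14** *Fix a finite problem and a sequence $\nu(m)$ with $\nu\sqrt m\to\infty$. There is a symmetric deterministic algorithm with score stability $\nu$ such that $\sup_{\mathcal D}\big(\mathbf E\widetilde R_1(f_S)-R^*_{\mathcal D}\big)\to0$.*

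**Proof** Let $n=|\mathcal X|$, fix $J\ge2$, and call the numbers $jm/J$, for $1\le j<J$, thresholds. Let $N_z$ be the number of occurrences of $z$ in $S$. Let $w(z)$ be $1/J$ times the number of thresholds that are at most $N_z$.

For each possible $w$, fix a function $h_w:\mathcal X\to\{1,\dots,n\}$ minimizing $\sum_{z,z'}w(z)w(z')\ell_{\rm disc}(h,z,z')$. Let $\Delta$ be the least distance between a count and a threshold. The algorithm outputs

$$f_S=\min(1,\nu\Delta/n)\,h_w .$$

A replacement changes $\Delta$ by at most one. If it leaves $w$ unchanged, the scores change by at most $\nu$. If it changes $w$, then $\Delta\le1$ for both samples, and both outputs take values in $[0,\nu]$. The algorithm therefore has score stability $\nu$.

By Stirling's formula, a binomial variable with $m$ trials takes any given value in $[m/(2J),\,m-m/(2J)]$ with probability $O_J(m^{-1/2})$, whatever its success probability. Hence $\mathbf P(\Delta<n/\nu)=O\big((1+1/\nu)/\sqrt m\big)\to0$, uniformly in $\mathcal D$.

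Outside this event $f_S=h_w$ is integer-valued, so $\widetilde R_1(f_S)=R(h_w)\le R^*_{\mathcal D}+4\|w-\mathcal D\|_1$. Finally, $\mathbf E\|w-\mathcal D\|_1\le|\mathcal Z|/J+\sqrt{|\mathcal Z|/m}$. Let $J$ grow slowly with $m$. ∎

### 5.3 Preferences Given by Labels

Let $\mathcal Y$ be a finite ordered set with at least two elements. Let $c$ be an antisymmetric matrix with $0<c(y,y')\le1$ for $y>y'$.

**Theorem 15** *Consider the label setting with cost matrix $c$.*

*(a) Suppose $c$ has rank two. For every finite $\mathcal X$ and every $\nu(m)$ with $m\nu\to\infty$, some deterministic algorithm with score stability $\nu$ satisfies $\sup_{\mathcal D}\big(\mathbf E\widetilde R_1(f_S)-R^*_{\mathcal D}\big)\to0$.*

*(b) Suppose $c$ has rank greater than two, and let $|\mathcal X|=3$. There is a $b>0$, depending only on $c$, such that for all $m,\gamma$ and every deterministic algorithm with score stability $\nu$, some $\mathcal D$ satisfies*
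$$\mathbf E\widetilde R_\gamma(f_S)-R^*_{\mathcal D}\ge b-\frac{\nu\sqrt m}{2\gamma}.$$

The proof is in Appendix C. The matrix $y-y'$ has rank two. The Kendall matrix $\operatorname{sgn}(y-y')$ has rank at least four when $|\mathcal Y|\ge4$, since its $4\times4$ principal submatrices have determinant one.

Part (a) depends on the ranking function being unrestricted, as the next example shows.

**Example 2** Let $v_1,\dots,v_k$ be the vertices of a regular simplex centered at $0$. Let $\mathcal D_t$ give mass $1/2$ to the instance $0$ with label $0$, and mass $t_i/2$ to $v_i$ with label $1$. Take $c(y,y')=y-y'$. If $t_i$ is the smallest coordinate of $t$, the linear function $-\langle v_i,\cdot\rangle$ has error at most $1/(2k)$.

If an algorithm outputs linear functions, so does the rule in Lemma 5(a), and its margins $f_{\mathcal D_t}(v_i)$ sum to zero. Lemma 9 then gives a $t$ with $\mathbf E\widetilde R_\gamma(f_S)\ge1/4-\nu\sqrt m/(2\gamma)$. Here $1/4$ is the error of a random ranking.

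## 6. Comparisons With Related Work

### 6.1 Comparison with Other Lower Bounds for Stable Learning

The closest argument we know is that of Hanneke et al. (2022). They combine concentration with the intermediate value theorem to show that targeted poisoning forces a deterministic classifier to incur twice the optimal error. Lemma 5 follows the same idea of passing to a continuous function of the distribution. In their problem, a constant multiple of the optimal error is attainable, up to an additive term. Here the ratio $1/\sqrt r$ is unbounded, although ties cost only one half.

Chakraborty et al. (2026) study the statistical cost of stability constraints in estimation. Liang et al. (2025) stabilize the sorting step by returning sets of rankings, which lies outside our model.

Topological obstructions to continuous preference aggregation go back to Chichilnisky (1980). Chase et al. (2024) use a Borsuk–Ulam theorem to limit replicable learning.

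### 6.2 Comparison with Results on Convex Surrogates

Calauzènes et al. (2012) and Duchi et al. (2013) prove that convex surrogates fail to be consistent for the pair-wise loss. Calauzènes and Usunier (2020) relate such failures to disconnected sets of optimal scores.

Proposition 10 is quantitative and assumes no convexity, though it concerns the rounded error rather than the discrete error. It applies, at every precision $\gamma$, to any method whose population solution depends continuously on the distribution. Ben-David et al. (2012) showed that the hinge loss is essentially optimal among convex losses for classification. In Corollary 13, the comparison class consists of all sufficiently stable deterministic algorithms.

The algebra behind Theorem 15 is known. Fishburn (1983) connects transitivity of bilinear preferences with ratio utilities, and Uematsu and Lee (2015) obtain such ratios as optimal multipartite ranking functions. The contribution here is the consequence for stability.

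### 6.3 Comparison with Results on Feedback Arc Sets

Gupte et al. (2011) showed that the least total hinge loss on a digraph equals the size of its largest Eulerian subgraph. Huang et al. (2013) proved that an Eulerian digraph with $n$ vertices and $e$ arcs has no feedback arc set smaller than $e^2/(2n^2)+e/(2n)$, and that circulant digraphs are extremal.

Together, these results give the unweighted form of the inequality $\inf_f R_{\ell_{\rm h}}(f)\le2\sqrt{R^*_{\mathcal D}}$. Lemma 11 adds weights and a bound on the scores. Our lower bound starts from the same circulants. The new step is to arrange them so that every continuous rule fails on one of them.

## 7. Discussion

With cyclic preferences, stability at the scale used by Agarwal and Niyogi replaces an optimal error of $r$ by a worst-case rounded error of $\sqrt r$. Their hinge-loss algorithm already reaches this limit.

The results have three limitations. First, they concern rounded errors and valid stable losses. By scale invariance, score stability alone cannot imply a lower bound on the unrounded error. Second, they do not cover randomized algorithms whose loss is stable only on average over the seed. Third, the instance space that gives the exact constant is large, with $\ln n=O(\varepsilon^{-2}\ln(1/\varepsilon))$. Example 1 loses a constant factor but needs only $O(r^{-1/2})$ instances.

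We have not determined the best worst-case value of Eq. (5), which lies between $\sqrt r$ and $2\sqrt r$. It would also be interesting to find the analogue of Corollary 13 when every two distinct instances are comparable.

## Appendix A. Proof of Proposition 10

We use the following form of the Borsuk–Ulam theorem.

**Theorem 16 (Dold, 1983; see Matoušek, 2003, Section 6.2)** *Let a non-trivial finite group act freely on a $k$-connected space, and freely and orthogonally on the sphere $S^k$. Then there is no continuous equivariant map from the space to the sphere.*

**Parameters.** We may assume $\varepsilon\le\sqrt r$. Choose a prime $p\ge6/\varepsilon$ and an integer $q\ge8/\varepsilon$, and put

$$s=\lfloor p\sqrt r-\tfrac12\rfloor,\qquad r'=\frac{s(s+1)}{p^2},\qquad d=(p-1)(q-1)+1 .$$

Then $1\le s\le(p-1)/2$, $r'<r$ and $s/p\ge\sqrt r-\varepsilon/4$. Define $\chi:\mathbb Z_p\to\{-1,0,1\}$ to be $1$ on $\{1,\dots,s\}$, $-1$ on $\{-1,\dots,-s\}$ and $0$ elsewhere.

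**The ranking problem.** Let $\mathcal X$ be the set of functions $x:I\to\mathbb Z_p$, where $I$ is a non-empty subset of $\{1,\dots,d\}$. If the domains of $x$ and $x'$ intersect and $x-x'$ equals a constant $j$ on the intersection, put $\pi(x,x')=\chi(j)$. Otherwise put $\pi(x,x')=0$. Since $\chi$ is odd, $\pi$ is antisymmetric.

**The distributions.** Let $\Omega$ be the set of non-negative matrices $\omega=(\omega_{ia})$, indexed by $1\le i\le d$ and $a\in\mathbb Z_p$, that have at most one non-zero entry in each row and largest entry $1$. Dividing by the sum of the entries identifies $\Omega$ with the $d$-fold join of a $p$-point set. This join is $(d-2)$-connected (Matoušek, 2003, Section 4.4). The group $\mathbb Z_p$ acts freely on $\Omega$ by $(\omega+j)_{ia}=\omega_{i,a-j}$.

For $\tau\in(0,1)$, the set $\{(i,a):\omega_{ia}>\tau\}$ is the graph of an instance $x_{\omega,\tau}$. Note that $x_{\omega+j,\tau}=x_{\omega,\tau}+j$. Let $\mathcal D_\omega$ be the law of

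$$X=x_{\omega,\tau}+J,$$

where $\tau$ and $J$ are independent and uniform on $(0,1)$ and $\mathbb Z_p$. Then $\mathcal D_{\omega+j}=\mathcal D_\omega$. Also,

$$\mathbf P_\tau(x_{\omega,\tau}\ne x_{\omega',\tau})\le\sum_{i,a}|\omega_{ia}-\omega'_{ia}|,$$

so the law of $x_{\omega,\tau}$, and hence $\mathcal D_\omega$, depends continuously on $\omega$.

**The optimal error.** For fixed $\omega$, the instances $x_{\omega,\tau}$ agree wherever their domains overlap. All their domains contain the row of an entry equal to $1$. Thus $J$ is determined by $X$, and two independent draws satisfy

$$\pi(X,X')=\chi(J-J'),\qquad\mathbf E|\pi|=2s/p .$$

Rank the support by $J$, viewed as an integer in $\{0,\dots,p-1\}$. For $1\le u\le s$, exactly $u$ of the $p$ pairs $(J,J')$ with $J-J'\equiv u$ are mis-ranked. Counting both orders of each pair gives

$$R^*_{\mathcal D_\omega}\le\frac2{p^2}\sum_{u=1}^su=r'\qquad\text{for every }\omega .$$

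**The equivariant map.** Fix a continuous rule and write $f_\omega=f_{\mathcal D_\omega}$. For $t\in\mathbb R$, define

$$F_j^\omega(t)=\mathbf E_\tau\,\psi\big(t-f_\omega(x_{\omega,\tau}+j)\big),\qquad F^\omega=\frac1p\sum_{j\in\mathbb Z_p}F_j^\omega .$$

These functions are jointly continuous in $(\omega,t)$ and non-decreasing in $t$, with limits $\pm1$ at $\pm\infty$. Since $f_{\omega+1}=f_\omega$, we have $F_j^{\omega+1}=F^\omega_{j+1}$ and $F^{\omega+1}=F^\omega$.

The function $F^\omega(t)+\tanh t$ increases strictly from $-2$ to $2$. For $1\le k<q$, let $t_k(\omega)$ be the unique point at which it equals $-2+4k/q$. Each $t_k$ is continuous in $\omega$ and invariant under $\mathbb Z_p$. Define

$$\Phi(\omega)_{jk}=F_j^\omega(t_k(\omega))-F^\omega(t_k(\omega)).$$

Then $\Phi$ maps $\Omega$ continuously into the space $\mathcal W$ of $p\times(q-1)$ matrices whose columns sum to zero. This space has dimension $(p-1)(q-1)=d-1$.

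The map $\Phi$ is equivariant when $\mathbb Z_p$ acts on $\mathcal W$ by shifting the index $j$. Because $p$ is prime, a matrix fixed by a non-trivial shift has constant columns, and so is zero. The action on the unit sphere $S^{d-2}$ of $\mathcal W$ is therefore free. If $\Phi$ had no zero, $\Phi/\|\Phi\|$ would contradict Theorem 16. Fix $\omega$ with $\Phi(\omega)=0$, and drop the superscript $\omega$.

**The error of the rule.** Put $t_0=-\infty$ and $t_q=\infty$. Each $F_j$ agrees with $F$ at $t_0,\dots,t_q$. Between consecutive points, $F$ increases by at most $4/q$. By monotonicity, $|F_j-F|\le4/q$ everywhere.

Let $T_j=f_\omega(x_{\omega,\tau}+j)$. Then

$$\mathbf E\big[\pi\,\psi(f_\omega(X)-f_\omega(X'))\big]=\frac1{p^2}\sum_{j,j'}\chi(j-j')\,\mathbf E F_{j'}(T_j).$$

If each $F_{j'}$ is replaced by $F$, the right side vanishes, because $\sum_{j'}\chi(j-j')=0$. The right side is therefore at most $(2s/p)(4/q)$. By Eq. (3) and $s/p<1/2$,

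$$\widetilde R_1(f_\omega)\ge\frac sp\Big(1-\frac4q\Big)\ge\frac sp-\frac2q\ge\sqrt r-\frac\varepsilon2 .\qquad∎$$

## Appendix B. Proof of Theorem 8

Replacing $\ell$ by $\min(\ell,1)$ preserves validity and stability, so assume $\ell\le1$. Identify $\mathcal X$ with $\{1,\dots,n\}$. Choose $m_0$ so that $2n/m_0\le\min(r-r',\varepsilon/4)$, with $r'$ as in Proposition 10.

For a distribution $\mathcal D$ and $u\in[0,1)$, let $S(\mathcal D,u)$ be the sorted sample of size $m$ in which, for each $x$, the number of entries at most $x$ is $\lfloor m\mathcal D(\{1,\dots,x\})+u\rfloor$. It has three properties.

1. The samples $S(\mathcal D,u)$ and $S(\mathcal D,0)$ differ in at most $n$ positions, since each of these numbers changes by at most one.
2. The empirical distribution of $S(\mathcal D,0)$ is within $n/m$ of $\mathcal D$ in the $\ell_1$ norm.
3. For uniform $U$, the law of $S(\mathcal D,U)$ is continuous in $\mathcal D$, since $\mathbf P(\lfloor a+U\rfloor\ne\lfloor b+U\rfloor)\le|a-b|$.

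Fix $\xi$, consisting of a permutation of the $m$ positions and a value of the seed. For a sorted sample $T$, let $f^\xi_T$ be the output on the permuted sample with that seed. Put

$$L_{\mathcal D}=\mathbf E_U\,\ell\big(f^\xi_{S(\mathcal D,U)},\cdot,\cdot\big)+n\beta .$$

This is continuous in $\mathcal D$ by property 3. By property 1,

$$\ell\big(f^\xi_{S(\mathcal D,0)},\cdot,\cdot\big)\le L_{\mathcal D}\le\ell\big(f^\xi_{S(\mathcal D,0)},\cdot,\cdot\big)+2n\beta .$$

The left inequality allows us to apply Lemma 4 with $\eta=\varepsilon/4$. Proposition 10 and the right inequality then give a $\mathcal D$ with

$$R^*_{\mathcal D}\le r',\qquad R_\ell\big(f^\xi_{S(\mathcal D,0)}\big)\ge\sqrt r-\tfrac34\varepsilon-2n\beta .$$

By property 2, replacing $\mathcal D$ with the empirical distribution of $S(\mathcal D,0)$ changes both errors by at most $2n/m$.

Call a sorted sample $T$ *bad for $\xi$* if, under its own empirical distribution, the optimal error is at most $r$ and $R_\ell(f_T^\xi)\ge\sqrt r-\varepsilon-2n\beta$. We have shown that every $\xi$ has a bad sample.

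Now draw $\xi$ at random, with a uniform permutation independent of the seed. There are at most $(m+1)^n$ sorted samples, so some $T$ is bad with probability at least $(m+1)^{-n}$. Let $\mathcal D$ be the empirical distribution of this $T$.

A sample from $\mathcal D^m$ is a rearrangement of $T$ with probability at least $(m+1)^{-n}$ (Cover and Thomas, 2006, Theorem 11.1.4). Given this event, it is distributed as a uniformly permuted copy of $T$, independently of the seed. Multiplying the two probabilities proves the theorem. ∎

## Appendix C. Proof of Theorem 15

**(a)** Let $y_0$ and $y_1$ be the least and greatest labels. Put $c_0=c(y_1,y_0)$, $u(y)=c(y,y_0)\in[0,1]$ and $v(y)=c(y,y_0)+c(y_1,y)\in[0,2]$. Since $c$ has rank two, its $4\times4$ Pfaffians vanish. This gives

$$c_0\,c(y,y')=u(y)v(y')-u(y')v(y).$$

Let $U_x=\sum_y\mathcal D(x,y)u(y)$ and $V_x=\sum_y\mathcal D(x,y)v(y)$. Then

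$$w(x,x'):=\sum_{y,y'}\mathcal D(x,y)\mathcal D(x',y')c(y,y')=\frac{U_xV_{x'}-U_{x'}V_x}{c_0}.$$

We have $R^*_{\mathcal D}\ge\frac12\mathbf E|\pi|-\frac12\sum_{x,x'}|w(x,x')|$. Hence, by Eq. (3),

$$\widetilde R_1(f)-R^*_{\mathcal D}\le\frac12\sum_{x,x'}\Big(|w(x,x')|-w(x,x')\,\psi(f(x)-f(x'))\Big).$$

For $A\ge1$, let $f_{\mathcal D}(x)=AU_x/(V_x+1/A)$. Then

$$f_{\mathcal D}(x)-f_{\mathcal D}(x')=\frac{Ac_0w(x,x')+U_x-U_{x'}}{(V_x+1/A)(V_{x'}+1/A)}.$$

The denominator is at most $9$. If $|w(x,x')|\ge10/(Ac_0)$, this difference has the sign of $w(x,x')$ and magnitude at least one, so the corresponding summand vanishes. The excess rounded error of $f_{\mathcal D}$ is thus at most $10|\mathcal X|^2/(Ac_0)$.

The map $\mathcal D\mapsto f_{\mathcal D}$ is Lipschitz from $\ell_1$ to $\ell_\infty$, with some constant $C_A$. Applying it to the empirical distribution gives an algorithm with score stability $2C_A/m$. By Eq. (2), its expected excess is at most $10|\mathcal X|^2/(Ac_0)+C_A\sqrt{|\mathcal Z|/m}$.

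Let $A\to\infty$ slowly enough that $2C_A\le m\nu$ and $C_A=o(\sqrt m)$. For the finitely many $m$ at which no such $A$ exists, output zero.

**(b)** View $c$ as a bilinear form on $\mathbb R^{\mathcal Y}$. Let $\mu$ be the uniform distribution on $\mathcal Y$, and let

$$\mathcal V=\Big\{a:\ \sum_ya_y=0,\ c(\mu,a)=0\Big\}.$$

If $c$ vanished on $\mathcal V$, it would vanish on $\mathcal V+\mathbb R\mu$. That space has codimension at most one, so $c$ would have rank at most two. Hence there are $a_1,a_2\in\mathcal V$ with $c(a_1,a_2)>0$.

Put $a_3=-a_1-a_2$. For small $\eta>0$, the vectors $P_i=\mu+\eta a_i$ are distributions, and

$$c(P_1,P_2)=c(P_2,P_3)=c(P_3,P_1)=\theta,\qquad\text{where }\theta=\eta^2c(a_1,a_2)>0 .$$

Let $\mathcal X=\{1,2,3\}$, with indices taken modulo three. For a probability vector $t$, let $\mathcal D_t$ give instance $i$ mass $p_i=(t_{i-1}+t_i)/2$ and label distribution $P_i$.

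Take the rule of Lemma 5(a), and apply Lemma 9 to $M_i(t)=f_{\mathcal D_t}(i)-f_{\mathcal D_t}(i+1)$. Write $w_i=p_ip_{i+1}$. Comparing with the ranking that violates only the lightest edge, Eq. (3) gives

$$\widetilde R_1(f_{\mathcal D_t})-R^*_{\mathcal D_t}\ge\theta\Big(\sum_iw_i-2\min_iw_i-\sum_{i:\,t_i=0}w_i\Big).$$

If $t$ has one or three non-zero entries, the last sum is zero. The bracket is then at least $\max_iw_i\ge\max_it_i^2/4\ge1/36$.

If exactly one entry vanishes, say $t_3$, then $w=(t_1,t_2,t_1t_2)/4$. The bracket then equals $1/4-t_1t_2/2\ge1/8$.

Lemma 5(a) now gives the claim with $b=\theta/36$. ∎
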